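# The Exact Power of Weighted Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted distillation trains a student on teacher-labeled examples and repeatedly reweights its loss to cancel the teacher's mistakes. Its known guarantees require weights that depend on the unknown clean labels. We determine how much bias can be removed with no noise model, an arbitrary student class, and a small validation set.

Let $\delta$ be the root-mean-square error of the teacher's probabilities. Let $B_*$ and $B$ bound the distance from the teacher to the best student and to any student; for cross-entropy these are distances between logits. The minimax excess risk after $r$ rounds of weighted training is

$$\delta\cdot\min_{0<\theta\le \frac{\pi}{2r+2}}\frac{\sqrt{B_*^2+B^2(\sec^{2r}\theta-1)}}{\sin r\theta}.$$

An explicit method attains this value for every loss, and uses clean labels only to choose among its $r$ students. Weights that ignore the student remove none of the worst-case bias $\delta(B_*+B)$. Weights that follow the student drive it to $\delta B_*$, and going further takes as many labels, up to a constant, as learning without a teacher. We also give the exact limiting risk for every finite joint law of teacher, best student and label.

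## 1 Introduction

When labels are scarce, a small model is often trained on unlabeled examples annotated by a larger one [4, 12]. The student then optimizes the wrong objective, because the teacher makes mistakes.

Iliopoulos, Kontonis, Baykal, Menghani, Trinh and Vee [13] proposed to correct the objective with weights that depend on both the teacher and the current student. They showed that ideal weights make the objective unbiased. The ideal weight of an example involves its clean label, so their algorithm estimates the weights on a small validation set and re-estimates them during training. Their theorems do not cover this step, which they identify as the main limitation of the approach.

Their paper leaves three questions. How much bias can *any* method remove with a small validation set? Must the weights depend on the student, as they argue informally? And what does each re-estimation buy? Their experiments suggest that a single estimate already helps and that further updates usually help more.

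We answer all three. The bias has two parts: the trained student can exploit the teacher's errors, and those errors can hide the best student. Reweighting removes the first part at a rate that we compute exactly. It cannot remove the second.

Our contributions are as follows.

- We give a reweighting method that works for every loss and student class, with no assumption on where the teacher errs. Its validation cost does not depend on the student class (Theorem 3.1).
- We show that the method is optimal for each number of rounds, including the constant. For cross-entropy with $B_*=B$, the optimal excess risk is $\delta B\sec^{r+1}\frac{\pi}{2r+2}$ (Theorem 3.2).
- We show that the remaining bias is unavoidable even for algorithms that know the whole student class. For finite output sets we compute it for every error profile and characterize when it vanishes (Theorems 3.4 and 3.5, Corollary 3.6).

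### 1.1 Related work

**Debiasing under a noise model.** The closest works are [13] and its successor SLaM [18]. The first assumes access to debiasing weights. The second assumes known per-example accuracies, and mistakes that are uniform over the teacher's top predictions. We allow a deterministic teacher with arbitrary mistakes.

**Statistical analyses of distillation.** Menon et al. [19] bound the bias of conventional distillation in terms of the teacher's distance from the true class probabilities. This corresponds to $r=1$ here. Triangle-inequality analyses of pseudo-labeling [2, 23] also treat one round. The loss corrections of [1, 7] average over labeled examples, so controlling them uniformly over the student class costs labels that grow with its complexity. Yamamoto and Wainwright [24] refit the teacher to the student's residuals, whereas our teacher is frozen.

**Calibration and pessimism.** The first part of the bias is a form of the optimizer's curse [22]. Pessimism [14] counters it with a penalty. In our notation, adding $\delta\|a_f\|$ to the objective gives excess risk $2\delta B_*$. This is twice the optimum and requires a different trainer. Multiaccuracy [17] and loss outcome indistinguishability [11] correct a predictor against a whole class, and need an auditor for that class. Correcting a predictor against its own decisions appears in decision calibration [25]. Our Proposition 3.3 uses the standard potential argument of this literature.

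**Exact worst-case analysis.** Pairing a quadratic potential with a matching hard instance follows the practice of [8, 9, 16, 20] in convex optimization. Theorem 3.5 combines Hedge [10] with concavification, familiar from games with incomplete information [3, 15]. To our knowledge, the minimax values below and the method attaining them are new.

### 1.2 Organization of the paper

Section 2 describes the setting and the method, Section 3 states the guarantees, and Section 4 discusses limitations. The appendices contain pseudocode and the proofs.

## 2 Weighted distillation without a noise model

### 2.1 Multiclass classification

Examples $(x,y)$ come from a distribution on $\mathcal X\times[L]$. Let $\mu(x)$ be the vector of conditional label probabilities, which is one-hot if the ground truth is deterministic. For functions $u,v:\mathcal X\to\mathbb R^L$, write $\langle u,v\rangle=\mathbb E_x[u(x)\cdot v(x)]$ and $\|u\|^2=\langle u,u\rangle$.

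Fix a loss $\ell$ and a student class $\mathcal F$. The loss vector of a predictor $f$ is $\ell_f(x)=(\ell(y,f(x)))_{y\in[L]}$, which we assume is square integrable. The clean risk and the risk under weights $w:\mathcal X\to\mathbb R^L$ are

$$R(f)=\langle\mu,\ell_f\rangle,\qquad R^w(f)=\langle w,\ell_f\rangle.$$

The teacher has logits $g$ and soft labels $\bar g=\mathrm{softmax}(g)$. Conventional distillation uses $w=\bar g$. The method of [13] multiplies $\bar g(x)$ by a scalar. We allow a separate weight for each label.

**Definition 2.1 (Trainer).** A $\beta$-trainer takes $w$ and returns $f\in\mathcal F$ with $R^w(f)\le\inf_{\mathcal F}R^w+\beta$.

A trainer needs only unlabeled examples. The slack $\beta$ covers its sampling and optimization errors. We treat other expectations over $x$ alone as known.

### 2.2 Debiasing weights

Let $a_f(x)$ be $\ell_g(x)-\ell_f(x)$ with its coordinate mean subtracted. For cross-entropy, $a_f$ is the centered difference between the student's and the teacher's logits. Fix a comparator $f^*\in\mathcal F$, such as the best student, and suppose that

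$$\|\mu-\bar g\|\le\delta,\qquad \|a_{f^*}\|\le B_*,\qquad \sup_{f\in\mathcal F}\|a_f\|\le B, \tag{1}$$

where $\delta>0$ and $0<B_*\le B$. One may take $\delta^2$ to be the teacher's Brier score.

**Proposition 2.2 (The Two Parts of the Bias).** *If the coordinates of $w(x)$ sum to one for every $x$, and a $\beta$-trainer returns $f$ on input $w$, then*

$$R(f)-R(f^*)\le\beta+\langle a_{f^*},\mu-w\rangle-\langle a_f,\mu-w\rangle. \tag{2}$$

*Proof.* We have $R(f)-R(f^*)=R^w(f)-R^w(f^*)+\langle\mu-w,\ell_f-\ell_{f^*}\rangle$. The coordinates of $\mu-w$ sum to zero, so $\ell_f-\ell_{f^*}$ may be replaced by its centered version $a_{f^*}-a_f$. ∎

For $w=\bar g$, the last two terms of (2) are at most $\delta B_*$ and $\delta B$.

### 2.3 The method

**Updating the weights.** If a student is much worse than $f^*$, then (2) shows that $-a_f$ is correlated with the error $\mu-w$. We therefore move weight away from the labels that this student favors more than the teacher does. There is no need to test whether the student was bad: if it was good, it is already a candidate for the output. The optimal update (Algorithm 1 in Appendix A) adds a momentum term and produces students $f_1,\dots,f_r$.

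**Choosing the student.** Up to a constant independent of $t$, the risk $R(f_t)$ equals

$$R^{\bar g}(f_t)-\mathbb E\big[(\mathbf 1_y-\bar g(x))\cdot a_{f_t}(x)\big],$$

where $\mathbf 1_y$ is the one-hot label. The random variable in the expectation has second moment at most $2B^2$. Estimate each expectation by median-of-means on $n\ge C\log(2r)$ validation examples. With probability $99\%$, this selects a student within $O(B\sqrt{\log(2r)/n})$ of the best candidate. Unknown parameters can be handled by pooling the candidates from several runs.

## 3 Theoretical guarantees

### 3.1 The value of updating the weights

Define

$$\Gamma_r(B_*,B)=\min_{0<\theta\le\frac{\pi}{2r+2}}\frac{\sqrt{B_*^2+B^2(\sec^{2r}\theta-1)}}{\sin r\theta}.$$

**Theorem 3.1 (Debiasing in $r$ Rounds).** *Under (1), for every loss, student class and $\beta$-trainer, Algorithm 1 uses no clean labels and returns students with*

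$$\min_{t\le r}R(f_t)\le R(f^*)+\delta\,\Gamma_r(B_*,B)+\beta.$$

Appendix B.1 also shows that

$$\Gamma_1=B_*+B,\qquad B_*^2+\frac{B^2}{r}\le\Gamma_r^2\le B_*^2+O\!\left(\frac{B^2}{r}\right),\qquad \Gamma_r(B,B)=B\sec^{r+1}\frac{\pi}{2r+2}. \tag{3}$$

When $B_*\ll B$, the improvement over conventional distillation is an arbitrarily large factor. When $B_*=B$, the first update already removes almost half of the removable bias:

| Trainings $r$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|
| Excess risk divided by $\delta B$ | 2 | 1.540 | 1.373 | 1.231 | 1.119 | 1 |

For the lower bound, an *$r$-round scheme* knows the marginal of $x$, the teacher, the loss and the parameters in (1). It also receives $n$ labeled examples. In each round it submits up to $k$ weight functions of norm at most $W$ to the trainer, which is its only access to $\mathcal F$. The weights may be signed and randomized, and may depend arbitrarily on the labels and on all students from earlier rounds. The scheme outputs one of the trained students. The budgets $n,k,W$ are arbitrary but do not grow with the instance. Our method is such a scheme with $k=1$.

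**Theorem 3.2 (Optimality).** *Fix $0<B_*\le B$, $\beta>0$, $\varepsilon>0$ and an $r$-round scheme. In each case below, there are a binary instance satisfying (1) and a $\beta$-trainer for which*

$$\mathbb E\,R(\hat f)\ge R(f^*)+\delta_0\,\Gamma_r(B_*,B)-\varepsilon.$$

- *(a) The loss is $\ell(y,z)=-z_y$, and $\delta_0=\delta\le(2r)^{-1/2}$.*
- *(b) The loss is cross-entropy, $B_*=B$, and $\delta_0=\delta\le(2r)^{-1/2}$.*
- *(c) The loss is cross-entropy, $\delta<\sqrt2$, and $\delta_0=\delta\sqrt{1-\delta^2/2}$. In this case the ground truth is deterministic.*

Weights that do not depend on any student can all be submitted in one round. The case $r=1$ therefore proves the informal claim of [13]:

> *In the worst case, student-independent weights do no better than conventional distillation.*

Algorithm 1 may use negative weights. They sum to one, so cross-entropy remains convex in the logits. By (3) and the next proposition, insisting on weights in $[0,1]$ costs at most a factor $\sqrt2$, and nothing as $r\to\infty$.

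**Proposition 3.3 (Nonnegative Weights).** *Let $w_1=\bar g$, let $f_t$ be trained on $w_t$, and let $w_{t+1}(x)$ be the Euclidean projection of $w_t(x)-\frac{\delta}{B\sqrt r}a_{f_t}(x)$ onto the probability simplex. Under (1),*

$$\min_{t\le r}R(f_t)\le R(f^*)+\delta\,(B_*+B/\sqrt r)+\beta.$$

### 3.2 The bias that remains

The limit $\delta B_*$ persists when the student class is fully known.

**Theorem 3.4 (Label Cost of the Remaining Bias).** *For $K\ge2$ and $\delta\le1/\sqrt2$, there are a marginal, a teacher and a class of $K$ students with the following property. For every algorithm that knows all three and selects a student from $n$ labeled examples, some label distribution satisfies (1) and forces*

$$\mathbb E\,R(\hat f)-R(f^*)\ge\delta B_*\left(1-\frac{2n\delta^2+\ln2}{\ln K}\right)$$

*under cross-entropy.*

Improving on $\delta B_*$ by a constant factor thus takes $\Omega(\log K/\delta^2)$ labels. Supervised learning reaches the same accuracy on this instance with that order of labels.

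The three numbers in (1) are only a summary of the errors. The limiting risk can also be computed from their full distribution. Suppose students take values in a finite set $\mathcal Z$ and $\ell\in[0,1]$. Let the teacher's output $T(x)$ lie in a finite set $\mathcal T$, for example a label together with a binned confidence. Let $J$ be the law of $(T(x),f^*(x),y)$, and let $J_b$ be the law of $(f^*(x),y)$ given $T(x)=b$.

For a law $\nu$ on $\mathcal Z\times[L]$, let $h(\nu)$ be the expected loss when the prediction and the label are drawn *independently* from the two marginals of $\nu$. Let $\hat h$ be the least concave majorant of $h$, and set

$$V(J)=\sum_b\Pr[T(x)=b]\;\hat h(J_b).$$

**Theorem 3.5 (Exact Limit for Every Error Profile).** *Let $D=|\mathcal T||\mathcal Z|L$ and $0<\varepsilon\le1/2$.*

1. *A scheme that does not know $J$, and whose weights are probability vectors, achieves $R(\hat f)\le V(J)+\beta+O(\varepsilon)$ with probability $99\%$. It uses $O(\log L/\varepsilon^2)$ rounds, $(1/\varepsilon)^{O(D)}$ trainings per round, and $O(D\log(1/\varepsilon)/\varepsilon^2)$ labels. If $J$ is known, one training per round suffices.*
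2. *For every $J$ and $K$ there is a class of $K$ students on which every algorithm has $\mathbb E\,R(\hat f)\ge V(J)-L^n/K$ for some instance with law $J$. This holds even if the algorithm knows $J$, the class, the marginal and the teacher, and chooses its $n$ labeled points adaptively.*

For example, take the zero-one loss and a perfect $f^*$. Then $V(J)=\mathbb E\big[1-\sum_y\Pr(y\mid T(x))^2\big]$, the Cover–Hart nearest-neighbor error [6] of the teacher's output.

**Corollary 3.6 (When Debiasing Is Complete).** *We have $V(J)\ge R(f^*)$. Equality holds if and only if, for every $b$ and all $(z,y),(z',y')$ in the support of $J_b$,*

$$\ell(y,z)+\ell(y',z')\ge\ell(y',z)+\ell(y,z').$$

So complete debiasing can be guaranteed from $J$ exactly when the best student never correctly separates two examples on which the teacher gives the same output.

## 4 Conclusion

With a frozen teacher and a small validation set, weighted distillation can stop the student from exploiting the teacher's errors. It cannot recover what those errors hide. We have determined the exact value of each round of reweighting and of the limit.

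These are worst-case results, and structured noise may permit more. Our upper bounds use one weight per label, while the lower bounds also cover the scalar weights of [13]. For cross-entropy with $B_*<B$, the bounds differ by the factor $\sqrt{1-\delta^2/2}$. We have not determined the exact finite-round value for nonnegative weights, and we have not evaluated the method experimentally.

## Appendix A. Formal description of the method

**Algorithm 1: Optimal weighted distillation.**

Let $\theta$ attain the minimum in $\Gamma_r(B_*,B)$, and put $c=\cos\theta$. Set

$$\alpha_t=\frac{c^{t-1}\sin\theta}{\cos t\theta},\qquad \gamma_t=\tan\theta\,\tan t\theta,\qquad s=\frac{\delta}{\sqrt{c^{2r}B_*^2+(1-c^{2r})B^2}}.$$

Start from the functions $u_0=v_0=0$. For $t=1,\dots,r$:

1. Train $f_t$ with the weights $w_t=\bar g+s\,(u_{t-1}+\alpha_tv_{t-1})$.
2. Set $d_t=a_{f_t}-v_{t-1}$.
3. Set $u_t=u_{t-1}-\alpha_td_t$ and $v_t=v_{t-1}-\gamma_td_t$.

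Return $f_1,\dots,f_r$.

Each update takes $O(L)$ operations per example. The coordinates of $u_t$ and $v_t$ sum to zero, so those of $w_t$ sum to one.

## Appendix B. Extended theory: optimization aspects

### B.1 The proof of Theorem 3.1

Write $a_t=a_{f_t}$, $a_*=a_{f^*}$ and $e=(\mu-\bar g)/s$. Put $C_t=c^{2t}$ and $\Lambda_t=c^t\sin t\theta$, and define

$$P_t(p,q)=\|p\|^2-2\Lambda_t\langle p,q\rangle+C_t\|q\|^2.$$

This form is nonnegative because $\Lambda_t^2\le C_t$. Let

$$\lambda_t=\Lambda_t-\Lambda_{t-1}=c^{t-1}\sin\theta\cos t\theta,\qquad \nu_t=C_{t-1}-C_t=c^{2t-2}\sin^2\theta.$$

Both are positive for $1\le t\le r$. Substituting the definitions gives

$$\alpha_t-\Lambda_t\gamma_t=\lambda_t,\qquad C_t\gamma_t=\Lambda_t\alpha_t,\qquad \lambda_t\alpha_t=\nu_t. \tag{4}$$

**Lemma B.1.** *The potential $E_t=P_t(e-u_t,\,a_*-v_t)$ satisfies*

$$E_{t-1}-E_t=\frac{2\lambda_t}{s}\langle a_*-a_t,\mu-w_t\rangle+\nu_t\big(\|a_*\|^2-\|a_t\|^2\big).$$

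*Proof.* Let $p=e-u_{t-1}$, $q=a_*-v_{t-1}$ and $d=d_t$. By the definitions of $\lambda_t$ and $\nu_t$,

$$E_{t-1}=P_t(p,q)+2\lambda_t\langle p,q\rangle+\nu_t\|q\|^2.$$

By (4),

$$E_t=P_t(p+\alpha_td,\,q+\gamma_td)=P_t(p,q)+2\lambda_t\langle p,d\rangle+\nu_t\|d\|^2.$$

Now $q-d=a_*-a_t$, and

$$\|q\|^2-\|d\|^2=\|a_*\|^2-\|a_t\|^2-2\langle a_*-a_t,v_{t-1}\rangle.$$

Subtract the two expressions and use $\nu_t=\lambda_t\alpha_t$. The claim follows because $p-\alpha_tv_{t-1}=(\mu-w_t)/s$. ∎

Sum the lemma over $t$. We have $E_0=\|e\|^2+\|a_*\|^2$, $E_r\ge0$ and $\sum_t\nu_t=1-C_r$. Hence

$$2\sum_{t=1}^r\lambda_t\langle a_*-a_t,\mu-w_t\rangle\le\frac{\delta^2}{s}+s\big(C_rB_*^2+(1-C_r)B^2\big).$$

Since $\sum_t\lambda_t=c^r\sin r\theta$, Proposition 2.2 and the choice of $s$ give

$$\min_tR(f_t)-R(f^*)\le\beta+\frac{\delta\sqrt{c^{2r}B_*^2+(1-c^{2r})B^2}}{c^r\sin r\theta}=\beta+\delta\,\Gamma_r(B_*,B).\qquad∎$$

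*Proof of (3).* For $r=1$, the squared objective is $B_*^2/\sin^2\theta+B^2/\cos^2\theta$. Its minimum is $(B_*+B)^2$, attained at $\tan^2\theta=B_*/B$.

The lower bound on $\Gamma_r^2$ follows from $\sec^{2r}\theta-1\ge r\theta^2$ and $\sin r\theta\le\min(1,r\theta)$. For the upper bound take $\theta=\pi/(2r+2)$, so that $\sin r\theta=\cos\theta$. Then $\Gamma_r^2\le B_*^2+B^2(\sec^{2r+2}\theta-1)=B_*^2+O(B^2/r)$.

For $B_*=B$, we maximize $\cos^r\theta\sin r\theta$. Its derivative is $r\cos^{r-1}\theta\cos((r+1)\theta)$, so the maximum is at $\theta=\pi/(2r+2)$. ∎

### B.2 The proof of Theorem 3.2

We construct a sequence of bad students, each of which looks like the best student given the earlier ones. Bold letters denote vectors in $\mathbb R^r$, and $|\cdot|$ is the Euclidean norm.

**Lemma B.2.** *For every $b\in(0,1]$ there are $\mathbf e,\mathbf a_1,\dots,\mathbf a_{r+1}\in\mathbb R^r$ such that $\mathbf e$ is a unit vector with positive coordinates, $|\mathbf a_{r+1}|=b$, and for every $t\le r$:*

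1. *$\mathbf a_t$ is a unit vector supported on the first $t$ coordinates;*
2. *$\mathbf a_t,\dots,\mathbf a_{r+1}$ agree on the first $t-1$ coordinates;*
3. *$(\mathbf a_{r+1}-\mathbf a_t)\cdot\mathbf e\ge\Gamma_r(b,1)$.*

*Proof.* Take $\theta\in(0,\frac{\pi}{2r+2}]$, to be fixed below. Put $c=\cos\theta$, $k_t=\cos t\theta$ and $\gamma_t=\tan\theta\tan t\theta$. For $1\le t\le r$,

$$1+\gamma_t=\frac{k_{t-1}}{ck_t},\qquad 1-\gamma_t=\frac{k_{t+1}}{ck_t}.$$

For $1\le t\le r+1$, define $\sigma_t\ge0$ and $G_t$ by

$$\sigma_t^2=\frac{k_t}{c^{2t-1}k_{t-1}},\qquad G_t=\frac{\sin\theta}{c^tk_{t-1}}.$$

Then $\sigma_1=1$, and for $t\le r$,

$$\sigma_t^2-\sigma_{t+1}^2=\gamma_t^2\sigma_t^2,\qquad G_{t+1}-G_t=\gamma_tG_t,\qquad \frac{G_t^2}{\sigma_t^2}=\gamma_t-\gamma_{t-1}. \tag{5}$$

Set

$$\mathbf a_{r+1}=(\gamma_j\sigma_j)_{j\le r},\qquad \mathbf a_t=(\gamma_1\sigma_1,\dots,\gamma_{t-1}\sigma_{t-1},-\sigma_t,0,\dots,0),\qquad \mathbf e=\gamma_r^{-1/2}(G_j/\sigma_j)_{j\le r}.$$

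Telescoping (5) gives $|\mathbf a_t|=|\mathbf e|=1$ and

$$|\mathbf a_{r+1}|^2=1-\sigma_{r+1}^2=1-c^{-2r}(1-\gamma_r).$$

This quantity tends to $0$ as $\theta\to0$ and equals $1$ at $\theta=\frac{\pi}{2r+2}$. Fix $\theta$ so that it equals $b^2$. Then $c^{-2r}\gamma_r=b^2+c^{-2r}-1$, and

$$(\mathbf a_{r+1}-\mathbf a_t)\cdot\mathbf e=\frac{G_t+\sum_{j=t}^r\gamma_jG_j}{\sqrt{\gamma_r}}=\frac{G_{r+1}}{\sqrt{\gamma_r}}=\frac{c^{-r}\sqrt{\gamma_r}}{\sin r\theta}\ge\Gamma_r(b,1).\qquad∎$$

Apply the lemma with $b=B_*/B$. Write the loss as $\ell(y,z)=\Phi(z)-z_y$, where $\Phi=0$ in case (a) and $\Phi$ is log-sum-exp otherwise.

**Step 1: a single input.** We use a bounded random vector $U\in\mathbb R^r$ with $\mathbb E\,UU^\top=I$ and $\mathbb E[U_t\mid U_{<t}]=0$. With $v=(-1,1)/\sqrt2$, set

$$g=-Mv,\qquad f_j=g+B(\mathbf a_j\cdot U)\,v,\qquad \mu=\mu_0+\delta_0(\mathbf e\cdot U)\,v,\qquad f^*=f_{r+1}.$$

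In cases (a) and (b), let $U$ be uniform on the sphere of radius $\sqrt r$, with $M=0$ and $\mu_0=(\frac12,\frac12)$. The bound on $\delta$ ensures that $\mu$ is a probability vector, and $\mathbb E|\mu-\bar g|^2=\delta^2$.

In case (c), let $\eta=\delta^2/2$, let $\omega$ be uniform on $[0,1]$, and let $Y=\mathbf 1\{\omega<\eta\}$. The process $Y_m=\mathbb E[Y\mid\min(\omega,m)]$, for $0\le m\le\eta$, is a martingale. Its variance grows continuously from $0$ to $\eta(1-\eta)$. Choose $0=m_0<\dots<m_r=\eta$ so that the $t$-th increment has variance $\eta(1-\eta)\mathbf e_t^2$, and let $U_t$ be this increment scaled to unit variance. With $\mu_0=(1-\eta,\eta)$ we get $\mu=(1-Y,Y)$, so the ground truth is deterministic. As $M\to\infty$, $\mathbb E|\mu-\bar g|^2\to\delta^2$.

Fix $\kappa>0$. Taking $M$ large in case (c), we claim that for all $t<j\le r+1$,

$$\big|\mathbb E[\ell_{f_j}-\ell_{f_t}\mid U_{<t}]\big|\le\kappa,\qquad \mathbb E\big[\mu\cdot(\ell_{f_t}-\ell_{f^*})\big]\ge\delta_0\Gamma_r(B_*,B)-\kappa. \tag{6}$$

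By property 2, $f_j$ and $f_t$ have the same conditional mean given $U_{<t}$. It remains to compare the terms involving $\Phi$.

- In (a) they vanish.
- In (b), the tails of $\mathbf a_j$ and $\mathbf a_t$ have equal norms, and the conditional law of $U_{\ge t}$ is orthogonally invariant. So $f_j$ and $f_t$ have the same conditional law.
- In (c), $\Phi(z)-z_1\to0$ uniformly over the students' outputs as $M\to\infty$.

This proves the first inequality. The second follows from the same comparison, property 3, and the identity $\mathbb E[\mu\cdot(f^*-f_t)]=\delta_0B\,(\mathbf a_{r+1}-\mathbf a_t)\cdot\mathbf e$.

**Step 2: the instance.** Carry out Step 1 with $\delta,B_*,B$ multiplied by a factor slightly below one, and with $\kappa$ small, in particular $\kappa<\beta/(2rW)$. Let $x$ be uniform on $[N]$, and give each $x$ an independent copy $U(x)$. This defines a random instance with $\mathcal F=\{f_1,\dots,f_{r+1}\}$.

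We may assume $\varepsilon<\delta_0\Gamma_r(B_*,B)$. By the law of large numbers, with probability $1-o(1)$ as $N\to\infty$, the instance satisfies (1) for the original parameters, and

$$R(f_t)-R(f^*)\ge\delta_0\Gamma_r(B_*,B)-\varepsilon/2\quad\text{for all }t\le r. \tag{7}$$

The trainer minimizes $R^w(f_j)+j\beta/r$ over $j\le r+1$, breaking ties by index. It is a $\beta$-trainer.

**Step 3: the best student stays hidden.** Consider a modified run in which the trainer may use only the indices $j\le t$ in round $t$. Let $\mathcal G_t$ be generated by the scheme's randomness, the validation sample, the vectors $U(x)$ at the validation points, and $U_{<t}(x)$ for all $x$. By property 1, every weight function $w$ submitted in round $t$ of this run is $\mathcal G_t$-measurable.

For $j>t$, write

$$R^w(f_j)-R^w(f_t)=\frac1N\sum_xw(x)\cdot\big(\ell_{f_j}(x)-\ell_{f_t}(x)\big).$$

The loss differences are bounded by a constant $H$ independent of $N$. By Cauchy–Schwarz, the validation points contribute at most $HW\sqrt{n/N}$ in absolute value. Given $\mathcal G_t$, the remaining terms are independent. By (6), their total has mean at most $\kappa W$ in absolute value, and its variance is at most $H^2W^2/N$.

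Apply Chebyshev's inequality and a union bound over at most $kr^2$ choices of round, query and $j$. With probability $1-o(1)$, all these differences are smaller than $\beta/r$ in absolute value. The unrestricted trainer then prefers $f_t$ to every later student in round $t$. So the real and modified runs coincide, and $f^*$ is never returned.

For large $N$, some fixed instance therefore satisfies (1) and (7) and has $f^*$ returned with probability $o(1)$. This proves the theorem. ∎

### B.3 The proof of Proposition 3.3

Suppose the bound fails for every $t\le r$. If $\|w_t-\mu\|\le\delta$, then (2) gives $\langle a_{f_t},w_t-\mu\rangle>\delta B/\sqrt r$. Projection onto the simplex cannot increase the distance to $\mu(x)$, so

$$\|w_{t+1}-\mu\|^2<\|w_t-\mu\|^2-\frac{2\delta^2}{r}+\frac{\delta^2}{r}.$$

Since $\|w_1-\mu\|\le\delta$, induction gives $\|w_{r+1}-\mu\|^2<0$, a contradiction. ∎

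## Appendix C. Extended theory: statistical aspects

### C.1 The proof of Theorem 3.4

Let $x$ be uniform on $\{\pm1\}^K$, and let $v=(-1,1)/\sqrt2$. Set $g=0$ and $f_j(x)=B_*x_jv$. In instance $i$, let $\mu(x)=(\frac12,\frac12)+\delta x_iv$ and $f^*=f_i$. Then (1) holds, and $R(f_j)-R(f_i)=\delta B_*$ for every $j\ne i$.

The KL divergence of $\mu(x)$ from $(\frac12,\frac12)$ is at most the $\chi^2$ divergence, which equals $2\delta^2$. For uniformly random $i$, the mutual information between $i$ and the sample is therefore at most $2n\delta^2$. By Fano's inequality, the algorithm returns $f_i$ with probability at most $(2n\delta^2+\ln2)/\ln K$. ∎

### C.2 The proof of Theorem 3.5

By Carathéodory's theorem [21], $\hat h(\nu)$ is the maximum of $\sum_kp_kh(\nu_k)$ over finite mixtures $\nu=\sum_kp_k\nu_k$. Call $\varphi:\mathcal Z\times[L]\to[-2,3]$ *admissible* if $\mathbb E_{\nu}\varphi\ge h(\nu)$ for every law $\nu$.

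**Lemma C.1.** *For each $\nu$, some admissible $\varphi$ satisfies $\mathbb E_\nu\varphi=\hat h(\nu)$.*

*Proof.* Moving mass $m$ from one atom to another changes $h$ by at most $2m$. The same holds for $\hat h$, because the move can be shared proportionally among the components of an optimal mixture.

At an interior $\nu$, take a supporting affine function of $\hat h$ and write it as $\nu'\mapsto\mathbb E_{\nu'}\varphi$. By the previous paragraph, any two values of $\varphi$ differ by at most $2$. Also $\mathbb E_\nu\varphi\in[0,1]$, so $\varphi$ takes values in $[-2,3]$. Boundary points follow by compactness and the continuity of $\hat h$. ∎

**Upper bound.** Fix admissible functions $(\varphi_b)_{b\in\mathcal T}$. For a probability vector $w$, put $\ell(w,z)=\sum_yw_y\ell(y,z)$ and

$$\psi_b(w,y)=\max_{z\in\mathcal Z}\big[\ell(w,z)-\varphi_b(z,y)\big].$$

Let $z_y$ attain the maximum, and let $\nu$ be the law of $(z_y,y)$ for $y\sim w$. Then

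$$\sum_yw_y\psi_b(w,y)=h(\nu)-\mathbb E_\nu\varphi_b\le0. \tag{8}$$

Run Hedge over the labels separately at each $x$, starting from uniform weights. In round $t$, train $f_t$ on the current weights $w_t$ and give label $y$ the gain

$$m_t(x,y)=\ell(y,f_t(x))+\psi_{T(x)}(w_t(x),y)\in[-3,4].$$

For gains in an interval of length $7$, Hedge has average regret at most $7\sqrt{\ln L/(2r)}$ against every label [5, Theorem 2.2]. This is at most $\varepsilon$ for some $r=O(\log L/\varepsilon^2)$. By (8), for all $(x,y)$,

$$\frac1r\sum_tm_t(x,y)\le\frac1r\sum_t\ell(w_t(x),f_t(x))+\varepsilon. \tag{9}$$

Take expectations over the clean distribution. Choosing $z=f^*(x)$ in the definition of $\psi$ gives

$$\mathbb E\,m_t(x,y)\ge R(f_t)+R^{w_t}(f^*)-\mathbb E\,\varphi_{T(x)}(f^*(x),y).$$

The $t$-th term on the right of (9) has expectation $R^{w_t}(f_t)\le R^{w_t}(f^*)+\beta$. Hence

$$\frac1r\sum_tR(f_t)\le\mathbb E\,\varphi_{T(x)}(f^*(x),y)+\beta+\varepsilon.$$

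By Lemma C.1, some choice of $(\varphi_b)$ makes this expectation equal to $V(J)$.

If $J$ is unknown, assume without loss of generality that $1/\varepsilon$ is an integer. Rounding each value of $\varphi_b$ up to a multiple of $\varepsilon$ preserves admissibility and costs at most $\varepsilon$. Run the method in parallel for all admissible choices on this grid, of which there are at most $(1+5/\varepsilon)^D$. Select the student with the least validation loss. Hoeffding's inequality and a union bound give the stated number of labels.

**Lower bound.** For each $b$, fix a mixture $J_b=\sum_kp_{b,k}\nu_{b,k}$ attaining $\hat h(J_b)$. An input is a tuple

$$x=\big(b,k,(z_1,y_1),\dots,(z_K,y_K)\big).$$

Here $b$ follows its law under $J$, the index $k$ has probability $p_{b,k}$, and the pairs are independent draws from $\nu_{b,k}$. Set $T(x)=b$ and $f_j(x)=z_j$. In instance $i$, the label of $x$ is $y_i$ and $f^*=f_i$.

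Each instance has law $J$. In instance $i$, every $f_j$ with $j\ne i$ has risk exactly $V(J)$.

Fix the algorithm's randomness, including its random inputs. Its output is then determined by the $n$ labels it sees, so it has at most $L^n$ possible outputs. It therefore returns $f_i$ in instance $i$ for at most $L^n$ values of $i$. Averaging over $i$ and over the randomness proves the bound. ∎

### C.3 The proof of Corollary 3.6

Decomposing each $J_b$ into point masses shows that $V(J)\ge R(f^*)$. For independent $(z,y),(z',y')\sim\nu$,

$$h(\nu)-\mathbb E_\nu\ell=\tfrac12\,\mathbb E\big[\ell(y',z)+\ell(y,z')-\ell(y,z)-\ell(y',z')\big].$$

If the stated condition holds, the right side is nonpositive for every component of every mixture representing $J_b$. Hence $V(J)=R(f^*)$.

If the condition fails for some pair, split off from $J_b$ a small multiple of the uniform law on that pair, and decompose the rest into point masses. This mixture shows that $V(J)>R(f^*)$. ∎
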